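\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1.}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of Lemma \ref{#1}.}}

\title{Exact asymptotics of the mean Wasserstein distance\\ for correlated Gaussian samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ jointly Gaussian standard vectors of $\R^d$, with $d$ fixed and cross-covariances $\rho_{tu}\mathrm{Id}$, such that the mean square of the $\rho_{tu}$ tends to zero. We show that the expected squared $W_2$ distance between their empirical measure and the Gaussian law is equivalent to its value for an independent sample plus an explicit functional of the correlations. For $d=1,2$ nothing else is assumed. For $d\geqslant3$ we exclude dense clusters of nearly identical vectors. This condition cannot simply be dropped, and it holds when the off-diagonal correlations stay away from $1$.
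\end{abstract}

{\bf AMS} Subject Classification: 60G15 ; 60D05 ; 62G20 ; 49Q22

\section{Introduction}

Let $\gamma$ be the standard Gaussian law on $\R^d$, with $d$ fixed. Let $X_1,\dots,X_n$ be centered, jointly Gaussian vectors with $\mathrm{Cov}(X_t,X_u)=\rho_{tu}\mathrm{Id}$. The correlation matrix $\rho$ may be singular and may change with $n$. We look for an equivalent of
\[
\cW_n=\E\,W_2^2\Big(\frac1n\sum_{t=1}^n\delta_{X_t},\gamma\Big).
\]
Write $\cI_n$ for its value when the sample is independent. It is known that
\begin{equation}\label{iid}
\cI_n\sim\frac{\log\log n}{n}\ \ (d=1),\qquad \cI_n\sim\frac{(\log n)^2}{4n}\ \ (d=2),\qquad \cI_n\sim \mathsf c_d\,n^{-2/d}\ \ (d\geqslant3),
\end{equation}
with $0<\mathsf c_d<\infty$. The first equivalent is due to Berthet and Fort \cite{BF}, the order being in \cite{BL}. The second is in \cite{CP}, after the bounds of \cite{Led,Tal}, and the third is in \cite{CGPT}.

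Berthet and Fort also raised the issue of how dependence affects such rates, for two correlated samples. Here the dependence is inside the sample. Put
\[
m_k=\frac1{n^2}\sum_{t,u}\rho_{tu}^k\geqslant0 .
\]
The sample is a Gaussian random projection of $n$ unit vectors, as in \cite{DF}, and Theorem 14 of Reeves \cite{Ree} gives
\begin{equation}\label{reeves}
\cW_n\leqslant C_d\big(m_1^{1/2}+m_2^{2/(d+4)}\big).
\end{equation}
Bounds for mixing sequences and for occupation measures can be found in \cite{FG,Wan,HMT,PP}. Sharp asymptotic results are known on compact manifolds under Markov or mixing assumptions \cite{WZ,CM}. We know of no equivalent of $\cW_n$ for general correlation matrices.

We prove that $\cW_n\sim\cI_n+\cJ_n$, where $\cJ_n$ is an explicit truncated energy of the off-diagonal correlations. In dimensions one and two the only assumption is $m_2\to0$, which is necessary for $\cW_n\to0$. In higher dimensions we add condition (H) below. The cost is then the sum of a nonlinear microscopic term, which is the same as under independence, and a linear term that carries the dependence. Neither stationarity nor mixing is used.

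The linear term comes from the ansatz of \cite{CLPS}, first justified in \cite{AST}. We justify it here using only the laws of pairs $(X_t,X_u)$, through a stopped version of the F\"ollmer coupling of \cite{Leh,Mik}. For the microscopic term we use stationary couplings, as in \cite{HS}. The comparison of local and stationary costs in our proof is a Gaussian-window counterpart of the results of \cite{HW}.

\section{The results}

For $|a|<1$ and $y\in\R^d$, the diagonal of the Mehler kernel is
\[
\kappa_y(a)=(1-a^2)^{-d/2}\exp\Big(\frac{a|y|^2}{1+a}\Big).
\]
Define
\[
\cJ_n=\frac1n\sum_t\int_0^1\!\!\int_{\R^d}\min\Big\{1,\ \frac1n\sum_{u\ne t}\big(\kappa_y(b\rho_{tu})-1\big)\Big\}\,\gamma(dy)\,\frac{db}b .
\]
For $\eta>0$, with $\sup\emptyset=0$, let
\[
R_\eta(t)=\sup\big\{0<r\leqslant\tfrac12:\ \#\{u\ne t:1-\rho_{tu}\leqslant r^2\}>\eta\,n\,r^d\big\}.
\]
This is the largest scale at which the near copies of $X_t$ produce a density of order $\eta$ by themselves.

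\begin{theorem}\label{main}
Assume that $m_2\to0$. If $d\geqslant3$, assume also that
\begin{equation}\tag{H}
\frac1n\sum_tR_\eta(t)^2=o(\cI_n+\cJ_n)\quad\text{for every }\eta>0 .
\end{equation}
Then
\[
\lim_{n\to\infty}\frac{\cW_n}{\cI_n+\cJ_n}=1 .
\]
\end{theorem}

\begin{remark}\label{nec}
The condition $m_2\to0$ is equivalent to $\cW_n\to0$. One direction is \eqref{reeves}, since $m_1\leqslant\sqrt{m_2}$. For the other, let $Q$ be the empirical second moment of the first coordinate. Then $W_2\geqslant|\sqrt Q-1|$, so $\E|Q-1|\leqslant2\sqrt{\cW_n}$. As $Q-1$ lies in the second Wiener chaos and has variance $2m_2$, we get $\cW_n\geqslant c\,m_2$.
\end{remark}

\begin{remark}
Some condition is needed when $d\geqslant3$. Repeat $k$ times each point of an independent sample of size $n/k$. Then $n^{2/d}\cW_n\to\mathsf c_dk^{2/d}$, whereas by scaling $n^{2/d}\cJ_n\to\mathsf e_d(k-1)^{2/d}$ for a constant $\mathsf e_d$. The identity $\mathsf c_dk^{2/d}=\mathsf c_d+\mathsf e_d(k-1)^{2/d}$ cannot hold for all $k$. We give no equivalent when {\rm(H)} fails.
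\end{remark}

\begin{remark}
By Lemma \ref{compare} below, {\rm(H)} holds if $m_2\to0$ and $\cJ_n=o(\cI_n)$. These two conditions therefore imply \eqref{iid} for $\cW_n$, with the same constants, in every dimension.
\end{remark}

The second theorem removes the truncation. Set
\[
\Lambda_d(a)=\int_0^1\big((1-ab)^{-d}-1\big)\frac{db}b=\sum_{k\geqslant1}\binom{k+d-1}{k}\frac{a^k}k,
\]
so that $\Lambda_1(a)=-\log(1-a)$.

\begin{theorem}\label{explicit}
{\rm(i)} Let $d\geqslant1$. If $m_2\to0$ and $\sup_n\max_{t\ne u}\rho_{tu}<1$, then
\[
\cW_n\sim\cI_n+\frac1{n^2}\sum_{t\ne u}\Lambda_d(\rho_{tu}).
\]
{\rm(ii)} Let $d=1$. If $m_2\to0$, then
\[
\cW_n\sim\sum_{1\leqslant k\leqslant\log(1/m_2)}\frac{m_k}k .
\]
{\rm(iii)} Let $d\leqslant2$. The infimum of $\cW_n$ over all correlation matrices is equivalent to $\cI_n$.
\end{theorem}

\begin{remark}
For an independent sample $m_k=1/n$, and {\rm(ii)} gives the equivalent of \cite{BF}. Part {\rm(i)} covers every stationary sequence $\rho_{tu}=\varrho(|t-u|)$ with $\varrho(k)\to0$. For instance, with $A>0$,
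\begin{align*}
d=1,\quad\varrho(k)\sim\frac A{k\log k}&:\qquad\cW_n\sim(1+2A)\frac{\log\log n}n,\\
d\geqslant3,\quad\varrho(k)\sim Ak^{-2/d}&:\qquad\cW_n\sim\Big(\mathsf c_d+\frac{d^3A}{(d-1)(d-2)}\Big)n^{-2/d}.
\end{align*}
\end{remark}

\begin{remark}
The Gaussian Poincar\'e inequality gives $\mathrm{Var}(W_2)\leqslant\|\rho\|_{\rm op}/n$. Hence $\E W_2\sim\sqrt{\cW_n}$ whenever $\|\rho\|_{\rm op}=o(n\cW_n)$.
\end{remark}

\section{Proofs}

The constants $c,C$ depend only on $d$ and on their subscripts, unless otherwise stated. Let $\phi$ be the density of $\gamma$ and $k_r$ that of $\mathcal N(0,r^2\mathrm{Id})$. Given $b\in(0,1)$ we write $r=\sqrt{1-b}$. Let $\mu$ be the uniform law on $\{1,\dots,n\}$. For a function $F$ of $(b,y,t)$ put
\[
[F]=\iint F\,\gamma(dy)\,\mu(dt),\qquad\langle F\rangle_I=\int_I[F]\,\frac{db}b,\qquad\langle F\rangle=\langle F\rangle_{(0,1)} .
\]
We use the three functions
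\[
\ent(x)=x\log x-x+1,\qquad\Theta(x)=|x|\log(1+|x|),\qquad\chi(x)=x^2\wedge\log(1+x).
\]
The function $\Theta$ is convex, $\Theta(x)\leqslant x^2$, and $\Theta(x)\asymp\ent(1+x)$ for $x\geqslant-1$. For $a\geqslant1$ we have $\Theta(ax)\leqslant a^2\Theta(x)$ and $\chi(ax)\leqslant a^2\chi(x)$. From \eqref{iid} we use only the orders of magnitude.

\subsection{Preliminaries}

Let $\nu$ be a law on $\R^d$ with a finite second moment, and let $\xi\sim\nu$ and $Z\sim\gamma$ be independent. Denote by $\nu_b=f_b\gamma$ the law of $\sqrt b\,\xi+rZ$. Its entropy $H_b=\int\ent(f_b)d\gamma$ is nondecreasing in $b$.

We recall the F\"ollmer process \cite{Leh,Mik}. Let $Q$ be the Wiener measure, $(x_b)$ the canonical path, and $P$ the law of a Brownian bridge from $0$ to $\xi$. Up to time $b<1$ we have $dP/dQ=N_b=f_b(x_b/\sqrt b)$. Under $P$ the drift
\[
F_b=\frac{\E_P(\xi\mid x_b)-x_b}{1-b}
\]
is a martingale, and $x_b-\int_0^bF$ is a Brownian motion. For a stopping time $\sigma\leqslant1$, Girsanov's formula gives $\E_Q\ent(N_{b\wedge\sigma})=\frac12\E_P\int_0^{b\wedge\sigma}|F|^2$. The martingale property then yields
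\begin{equation}\label{foll}
\E_P\Big|\int_\sigma^1F_b\,db\Big|^2=2\int_0^1(1-b)\,\E_P\big(|F_b|^2;\sigma\leqslant b\big)db=4\int_0^1\E_Q\big(\ent(N_b)-\ent(N_{b\wedge\sigma})\big)db .
\end{equation}
We also have
\begin{equation}\label{ent}
\int_0^1H_b\,\frac{db}b\leqslant W_2^2(\nu,\gamma)\leqslant4\int_0^1H_b\,db .
\end{equation}
The upper bound is \eqref{foll} with $\sigma=0$, and is a form of inequality (16) in \cite{Mik}. The lower bound follows by integrating the evolution variational inequality of the Ornstein--Uhlenbeck flow \cite[Chapter 11]{AGS}, which implies $\frac12\frac d{ds}W_2^2(\nu_{e^{-2s}},\gamma)\leqslant-H_{e^{-2s}}$.

\begin{lemma}\label{lin}
Let $h=h_b(y)$ be measurable, with $|h|\leqslant\varepsilon\leqslant1/8$ and $\langle h^2\rangle<\infty$. Then
\[
\big|W_2(\nu,\gamma)-\langle h^2\rangle^{1/2}\big|\leqslant C\varepsilon\langle h^2\rangle^{1/2}+C\langle\Theta(f-1-h)\rangle^{1/2}.
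\]
\end{lemma}

\pf{lin} Put $\Delta=\langle\Theta(f-1-h)\rangle$ and $\sigma=\inf\{b:|N_b-1|=4\varepsilon\}\wedge1$. Where $|f-1|>2\varepsilon$ we have $|f-1|\leqslant2|f-1-h|$, so
\[
T_b:=\E_Q\big(\ent(N_b);|N_b-1|>2\varepsilon\big)\leqslant C[\Theta(f-1-h)].
\]
Optional stopping gives
\[
4\varepsilon Q(\sigma\leqslant b)\leqslant\E_Q(|N_b-1|;\sigma\leqslant b)\leqslant2\varepsilon Q(\sigma\leqslant b)+CT_b/\varepsilon .
\]
Hence $\E_Q(\ent(N_b);\sigma\leqslant b)\leqslant T_b+C\varepsilon^2Q(\sigma\leqslant b)\leqslant CT_b$.

Under $P$, switch off the drift at time $\sigma$. The new path has law $N_\sigma Q$, so its endpoint has a law $\varphi\gamma$ with $|\varphi-1|\leqslant4\varepsilon$. By \eqref{foll}, $W_2^2(\nu,\varphi\gamma)\leqslant C\Delta$.

The probability measure $\frac12\nu+(1-\frac12\varphi)\gamma$ is at squared distance at most $\frac12W_2^2(\nu,\varphi\gamma)$ from $\gamma$. Applying the lower bound of \eqref{ent} to it, we get $\langle\Theta(f_b-\varphi_b)\rangle\leqslant C\Delta$. Since $\varphi_b-1-h$ is bounded by $1$, it follows that $\langle(\varphi_b-1-h)^2\rangle\leqslant C\Delta$.

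Finally, a Hermite expansion shows that $\langle(\varphi_b-1)^2\rangle=\|\varphi-1\|_{H^{-1}(\gamma)}^2$, and
\[
(1-4\varepsilon)W_2^2(\varphi\gamma,\gamma)\leqslant\|\varphi-1\|_{H^{-1}(\gamma)}^2\leqslant(1+4\varepsilon)W_2^2(\varphi\gamma,\gamma).
\]
This is the usual comparison, see \cite{Pey}. The left inequality is the Benamou--Brenier bound along the linear interpolation. The right one holds because, $\gamma$ being log-concave, the $\gamma$-densities along the geodesic stay below $1+4\varepsilon$ \cite[Section 9.4]{AGS}. The triangle inequality concludes. $\square$

\medskip
From now on $\nu$ is the empirical measure and $m_2\to0$. Put $m=m_1+m_2$. Write $X_t=Ge_t$, where $G$ is a standard Gaussian matrix and the $e_t$ are unit vectors with $e_t\cdot e_u=\rho_{tu}$. Let $\bar\rho_t=\int\rho_{tu}\mu(du)$ and $m_2(t)=\int\rho_{tu}^2\mu(du)$. The matrix $\int e_te_t^\top d\mu$ has Hilbert--Schmidt norm $\sqrt{m_2}$. Hence, for every set of indices $A$,
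\begin{equation}\label{small}
\frac1n\leqslant m_2(t)\leqslant\sqrt{m_2},\qquad\int\bar\rho_t^{\,2}d\mu\leqslant\sqrt{m_2}\,m_1,\qquad\Big|\int_Ae_t\,d\mu\Big|^2\leqslant\sqrt{m_2}\,\mu(A).
\end{equation}
We have $f_b(y)=\int p_t\,d\mu$, where $p_t=k_r(y-\sqrt bX_t)/\phi(y)$. In terms of the normalized Hermite polynomials, Mehler's formula reads $p_t=\sum_\alpha b^{|\alpha|/2}\mathsf H_\alpha(X_t)\mathsf H_\alpha(y)$. With $P_k=\sum_{|\alpha|=k}\mathsf H_\alpha^2$, it gives
\begin{equation}\label{mehler}
\E p_t=1,\qquad\E p_tp_u=\kappa_y(b\rho_{tu}),\qquad\kappa_y(a)=\sum_{k\geqslant0}a^kP_k(y),\qquad\int\kappa_y(a)\,d\gamma=(1-a)^{-d}.
\end{equation}
Note that $P_1=|y|^2$. Set $\zeta_t=(y-\sqrt bX_t)/r$ and $a_t=C_0e^{|\zeta_t|^2/6}p_t$, where $C_0$ is chosen so that $a_t\geqslant(\sqrt d+|\zeta_t|^2)p_t$.

The function $\delta_{tu}=\sqrt{1-\rho_{tu}}$ is a pseudo-distance. Let $V_t(s)=\mu\{u:\delta_{tu}\leqslant s\}$. For $j\geqslant1$ put
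\[
r_j=2^{-j},\qquad w_j=\frac{V_t(r_j)}{r_j^d},\qquad q_j=w_j\exp\Big(\Big(\frac12-\frac{r_j^2}{128}\Big)|y|^2\Big),\qquad U_j=q_1+\dots+q_j .
\]
When $b\geqslant3/4$, the index $j=j(b)$ is defined by $r_{j+1}<r\leqslant r_j$. Let
\[
M=\int\big(\kappa_y(b\rho_{tu})-1\big)\mu(du),\qquad\cS=\sum_jr_j^2[q_j\wedge1],\qquad\cG=m+\cS,
\]
and, for $b_*\in[3/4,1]$,
\[
\cW(b_*)=\E W_2^2(\nu_{b_*},\gamma),\qquad\cE(b_*)=\langle M\wedge1\rangle_{(0,b_*)},\qquad\cN(b_*)=\langle\chi(U_{j(b)})\rangle_{(3/4,b_*)} .
\]
We omit $b_*$ when it equals $1$. Here $\cE$ is the linearized cost, $\cG$ is its order of magnitude, and $\cN$ controls the linearization error.

A prime on $V,w,q,U,M,\cS,\cE,\cN$ means that the term $u=t$ is removed. A superscript $0$ denotes the value for the identity matrix. Thus $M=M^0+M'$, $U_j=U_j^0+U_j'$ and $\cJ_n=\cE'$. Finally, $\tau$ denotes any nonnegative function of $(b,y,t)$ such that $[\tau]\leqslant Cm$ for all $b$. Examples are $q_1$, $m(1+|y|^4)$ and $\lambda^2$, where $\lambda=b\bar\rho_t|y|^2$.

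\begin{lemma}\label{kernel}
{\rm(a)} If $b<3/4$ or $\delta_{tu}>1/2$, then $\int(1+|y|^4)\,\E a_ta_u\,d\gamma\leqslant C$.

\noindent Now let $b\geqslant3/4$ and $j=j(b)$.

\noindent{\rm(b)} If $\delta_{tu}\leqslant1/2$ and $i$ is the largest index in $\{1,\dots,j\}$ with $\delta_{tu}\leqslant r_i$, then
\[
\kappa_y(b\rho_{tu})\leqslant\E a_ta_u\leqslant Cr_i^{-d}\exp\big((\tfrac12-\tfrac1{32}r_i^2)|y|^2\big).
\]
{\rm(c)} $\int\E a_ta_u\,\mu(du)\leqslant Ce^{r^2|y|^2}+CU_j+\tau$.

\noindent{\rm(d)} $\kappa_y(b\rho_{tu})-1=\kappa_y(b\rho_{tu})1_{\delta_{tu}\leqslant1/2}+b\rho_{tu}|y|^2+\theta_{tu}$, where $\int|\theta_{tu}|d\gamma\leqslant C\rho_{tu}^2$. Consequently, if $\hat M$ is the $\mu(du)$-integral of the first term,
\[
M=\hat M+\lambda+O(\tau),\qquad c\,q_{j+1}1_{r_j|y|\leqslant1}\leqslant\hat M\leqslant CU_j .
\]
The last display also holds with primes, $\lambda$ being unchanged.
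\end{lemma}

\pf{kernel} Up to a constant, $e^{-|y|^2}\E a_ta_u$ is the density at $(y,y)$ of a Gaussian pair with variances $1+r^2/2$ and covariance $b\rho_{tu}$. Thus, with $s=r^2/2+b\delta_{tu}^2$,
\[
\E a_ta_u=C\big((s+r^2)(2-s)\big)^{-d/2}\exp\Big(\frac{|y|^2}2-\frac{s|y|^2}{2(2-s)}\Big).
\]
This gives (a), where $s\geqslant1/8$, and (b), where $r_i^2/8\leqslant s\leqslant3/8$.

In (c), the pairs with $\delta_{tu}\leqslant1/2$ contribute at most $CU_j$ by (b). The exponent above is at most $(r^2/2+b\rho_{tu})|y|^2$, so the pairs with $|\rho_{tu}|\leqslant(2+|y|^2)^{-1}$ contribute at most $Ce^{r^2|y|^2}$. For the others, insert the factor $\rho_{tu}^2(2+|y|^2)^2\geqslant1$ and use (a).

In (d), the bound on $\theta_{tu}$ follows from the series in \eqref{mehler} if $|\rho_{tu}|<3/4$. It follows from $\int\kappa_y\,d\gamma\leqslant1$ if $\rho_{tu}\leqslant-3/4$, and it is clear if $\rho_{tu}\geqslant3/4$. The upper bound on $\hat M$ is (b). For the lower bound, keep only the pairs with $\delta_{tu}\leqslant r_{j+1}$, for which $1-b\rho_{tu}\leqslant2r^2$. Removing $u=t$ changes $\lambda$ by at most $|y|^2/n\leqslant m|y|^2$. $\square$

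\medskip
Let $\bar R_\eta(t)=\sup\{s\leqslant1/2:V_t(s)>\eta s^d\}$. Its primed version is $R_\eta(t)$. By \eqref{small},
\begin{equation}\label{Rsmall}
V_t(1/2)\leqslant2\sqrt{m_2},\qquad\text{hence}\quad\max_t\bar R_\eta(t)\to0 .
\end{equation}

\begin{lemma}\label{compare}
{\rm(a)} We have $\int q_j\wedge1\,d\gamma\asymp\Psi_j:=(w_j\wedge1)\min\{r_j^{-2},\log(2+1/w_j)\}^{d/2}$, even if the integral is restricted to $|y|\leqslant1/(2r_j)$. If $w_j\leqslant1/2$, then $\int\chi(q_j)d\gamma\leqslant C\Psi_j/\log(1/w_j)$.

\noindent{\rm(b)} For $\eta\leqslant1/2$,
\[
\cN(b_*)\leqslant C\!\!\sum_{r_j^2\geqslant1-b_*}\!\!r_j^2[\chi(q_j)],\qquad\cN\leqslant\frac{C\cS}{\log(1/\eta)}+C\int\bar R_\eta^2\,d\mu,\qquad\int\bar R_\eta^2\,d\mu\leqslant C_\eta\cS .
\]
{\rm(c)} For fixed $\beta>0$, $\langle M^2\wedge|M|\rangle_{(0,1-\beta)}=o(m)$.

\noindent Statements {\rm(a)--(c)} also hold with primes. Moreover, for large $n$:

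\noindent{\rm(d)} $|\cE(b_*)|\leqslant C\cG$, $\ c(m+\cS')-C/n\leqslant\cJ_n\leqslant C(m+\cS')$, and $\cG\asymp\cI_n+\cJ_n$.
\end{lemma}

\pf{compare} (a) The case $w_j>1/2$ is clear. Otherwise put $L=\log(1/w_j)$ and note that $q_j\,d\gamma=c\,w_je^{-r_j^2|y|^2/128}dy$. On $\{|y|^2\leqslant L\}$ we have $q_j\leqslant\sqrt{w_j}$, and the integral of $q_j$ there is of order $\Psi_j$, with or without the restriction. On the complement use $\chi(q)\leqslant q\,e^{-|\log q|/2}$, which gives
\[
\int_{|y|^2>L}\chi(q_j)\,d\gamma\leqslant Cw_jL^{d/2-1}e^{-r_j^2L/128}\leqslant C\Psi_j/L .
\]
Both claims follow, since $q_j\wedge1\leqslant q_j1_{|y|^2\leqslant4L}+C\chi(q_j)$.

(b) Some $i\leqslant j$ satisfies $U_j\leqslant2(j-i+1)^2q_i$. Hence $\chi(U_j)\leqslant4\sum_{i\leqslant j}(j-i+1)^4\chi(q_i)$, and the first bound follows. For the second, apply (a) to the terms with $w_j\leqslant\eta$. If $j_0$ is the first index with $w_j>\eta$, then $r_{j_0}\leqslant\bar R_\eta$ and $w_j\leqslant2^{d(j-j_0+1)}$ for $j\geqslant j_0$. Since $\int\chi(q_j)d\gamma\leqslant C\log(2+w_j)$, the remaining terms sum to at most $Cr_{j_0}^2$. For the third, $V_t(s)>\eta s^d$ with $r_{j+1}<s\leqslant r_j$ implies $w_j>2^{-d}\eta$.

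(c) By \eqref{mehler} and \eqref{small}, both $|M|$ and $|M'|$ are at most $b\big(|\bar\rho_t||y|^2+2m_2(t)\Xi(y)\big)$, where $\Xi=\sum_{k\geqslant1}(1-\beta)^{k-1}P_k\in L^1(\gamma)$. The quantity to be estimated is therefore at most
\[
C\sqrt{m_2}\,m_1+Cm_2\int(\sqrt{m_2}\,\Xi^2)\wedge\Xi\,d\gamma=o(m).
\]

(d) For $x\geqslant0$ we have $|(x+\lambda)\wedge1-x\wedge1-\lambda|\leqslant\frac12(x\wedge1)+C\lambda^2$. As $0\leqslant[\lambda]\leqslant d\,m_1$, Lemma \ref{kernel}(d) gives, for $b\geqslant3/4$,
\begin{equation}\label{two}
\tfrac12[\hat M\wedge1]-Cm\leqslant[M\wedge1]\leqslant C[U_j\wedge1]+Cm,
\end{equation}
and the same with primes. Also $[M]=\sum_{k\geqslant1}\binom{k+d-1}kb^km_k$, with $0\leqslant m_k\leqslant m_2$ for $k\geqslant2$. Together with (c), this proves the upper bounds.

For the lower bound take $\beta=r_{j_0}^2$. By (c), the range $b<1-\beta$ contributes at least $m/4-C_\beta/n-o(m)$ to $\cJ_n$. By \eqref{two}, Lemma \ref{kernel}(d) and (a), the other range contributes at least $c\sum_{j>j_0}r_j^2[q_j'\wedge1]-C\beta m$. Fix $j_0$ so that $C\beta<1/8$. The terms $j\leqslant j_0$ of $\cS'$ are $O(m)$, and the lower bound follows.

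Finally, (a) with $w_j=1/(nr_j^d)$ shows that $\cS^0\asymp\cI_n$. Since $\cS\asymp\cS^0+\cS'$ and $n\cI_n\to\infty$, we get $\cG\asymp\cI_n+\cJ_n$. $\square$

\medskip
The next lemma is the main estimate.

\begin{lemma}\label{key}
Let $b_*=b_*(n)\leqslant1$ tend to $1$. For every $\varepsilon>0$ and all large $n$,
\[
|\cW(b_*)-\cE(b_*)|\leqslant\varepsilon\cG+C_\varepsilon\cN(b_*).
\]
In particular $\cW_n\leqslant C\cG$.
\end{lemma}

\pf{key} Let $\varepsilon\leqslant1/8$. We shall choose a large integer $l$, then a small $\beta>0$, then let $n\to\infty$. Given $y$, let $A_b=\{t:U_{j(b)}\leqslant1\}$ if $b\geqslant3/4$, and let $A_b$ contain all indices otherwise. These sets decrease with $b$. Define
\[
g_b=f_b-1\quad(b\leqslant1-\beta),\qquad g_b=\int_{A_b}(p_t-1)\,d\mu\quad(b>1-\beta).
\]
All brackets $\langle\cdot\rangle$ in this proof are over $(0,b_*)$. We show that
\begin{equation}\label{three}
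\E\langle\Theta(f-1-g)\rangle+\big|\E\langle g^2\rangle-\cE(b_*)\big|+\E\langle g^21_{|g|>\varepsilon}\rangle\leqslant\varepsilon^2\cG+C_\varepsilon\cN(b_*).
\end{equation}
This suffices. Indeed $(\nu_{b_*})_b=\nu_{bb_*}$, so Lemma \ref{lin} applies to $\nu_{b_*}$ with these brackets and $h=g1_{|g|\leqslant\varepsilon}$. Minkowski's inequality and $|\cE(b_*)|\leqslant C\cG$ then give the result, with $C\varepsilon$ in place of $\varepsilon$.

\step1 Consider $b\leqslant1-\beta$. There $\E[g^2]=[M]$, so the second term of \eqref{three} receives $o(m)$, by Lemma \ref{compare}(c). As a function of the Gaussian pair $(G,y)$, the term of order $k$ in Mehler's formula lies in the chaos of order $2k$. Put $b'=b/(1-\beta/2)$ and $p=1+(1-\beta/2)^{-1/2}>2$. Nelson's hypercontractivity gives
\[
\E[|f_b-1|^p]\leqslant\big(\E[(f_{b'}-1)^2]\big)^{p/2}\leqslant C_\beta(bm)^{p/2}.
\]
So the third term also receives $o(m)$, and the first receives nothing.

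\step2 Let $b>1-\beta$, $j=j(b)$ and $A=A_b$. We write $\approx$ for equality up to $O\big(\int(\chi(U_j)+\tau)d\mu\big)$. Such an error integrates to $O(\cN(b_*)+\beta m)$. Clearly $\mu(A^c)\approx0$, and by \eqref{small},
\begin{equation}\label{first}
|y|^2\Big|\int_Ae_t\,d\mu\Big|^2\leqslant2m_1|y|^2+m_2|y|^4+\mu(A^c)\approx0 .
\end{equation}
Now $f-1-g=\int_{A^c}p_t\,d\mu-\mu(A^c)$. Since $\E p_t=1$ and $\E p_tf=1+M$, Jensen's inequality and Lemma \ref{kernel}(d) give
\[
\E\,\Theta\Big(\int_{A^c}p_t\,d\mu\Big)\leqslant\int_{A^c}\E\big(p_t\log(1+f)\big)d\mu\leqslant\int_{A^c}\log(2+M)\,d\mu\approx0 .
\]
This handles the first term of \eqref{three}.

\step3 By Lemma \ref{kernel}(d) and \eqref{first},
\[
\E g^2\approx\iint_{A\times A}\kappa_y(b\rho_{tu})1_{\delta_{tu}\leqslant1/2}\,d\mu\,d\mu .
\]
Fix $t\notin A$ and, if $A\ne\emptyset$, let $u_0$ be a point of $A$ nearest to $t$. Every $u\in A$ with $\delta_{tu}\leqslant r_i$ has $\delta_{u_0u}\leqslant2r_i$. Hence Lemma \ref{kernel}(b) gives
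\[
\int_A\kappa_y(b\rho_{tu})1_{\delta_{tu}\leqslant1/2}\,\mu(du)\leqslant Cq_1(t)+CU_j(u_0)\leqslant\tau+C .
\]
The pairs in $A^c\times A$ may thus be added, and $\E g^2\approx\int_A\hat M\,d\mu$.

On $A^c$ we have $|M\wedge1|\leqslant1$. On $A$ we have $(M-1)_+\leqslant C(\hat M^2+\lambda^2+\tau)\leqslant C\chi(U_j)+\tau$. Moreover $\int_A\lambda\,d\mu=bm_1|y|^2-\int_{A^c}\lambda\,d\mu\approx0$, since $|\lambda|\leqslant1+\lambda^2$. Therefore $\int M\wedge1\,d\mu\approx\int_A\hat M\,d\mu$ as well. This handles the second term.

\step4 The third term depends only on the law of each $g_b(y)$. We may thus replace $\sqrt bG$ by a matrix Brownian motion $B_b$. Then $p_t$ and its gradient in $B_b$ are martingales. Fix $y$ and $b_1\in(1-\beta,b_*)$. Two applications of It\^o's formula, with the set $A_{b_1}$ frozen, give
\[
g_{b_1}=S\cdot B_{b_1}+\int_0^{b_1}\Big(\int_0^{b'}\Sigma_b\,dB_b\Big)\cdot dB_{b'},
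\]
where
\[
S=y\otimes\int_{A_{b_1}}e_t\,d\mu,\qquad\Sigma_b=\frac1{1-b}\int_{A_{b_1}}(\zeta_t\zeta_t^\top-\mathrm{Id})\otimes e_te_t^\top\,p_t\,d\mu .
\]
In the Hilbert--Schmidt norm,
\[
(1-b)^2|\Sigma_b|^2\leqslant Q_b:=\iint_{A_b\times A_b}\rho_{tu}^2\,a_ta_u\,d\mu\,d\mu .
\]
The purpose of the second-order expansion is the factor $\rho_{tu}^2$, which makes weakly correlated pairs harmless without any cancellation.

Put $b_0=1-\sqrt\beta$, with $\beta$ so small that $j(b_0)>l$. If $b>b_0$ and $r|y|\leqslant2^l$, let $Q_b^1$ be the part of $Q_b$ coming from $\delta_{tu}\leqslant r_{j(b)-l}$. Otherwise let $Q_b^1=0$. Set $Q_b^2=Q_b-Q_b^1$. Let $\tilde g_{b_1}$ be the double integral above with $\Sigma_b$ replaced by $\Sigma_b1_{Q_b^1\geqslant Q_b^2}$. Then
\begin{equation}\label{split}
g^21_{|g|>\varepsilon}\leqslant4(g-\tilde g)^2+16\varepsilon^{-2}\tilde g^4 .
\end{equation}
The It\^o isometry and the Burkholder inequality give
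\begin{equation}\label{ito}
\E(g_{b_1}-\tilde g_{b_1})^2\leqslant|S|^2+2\int_0^{b_1}\frac{\E Q_b^2}{1-b}\,db,\qquad\|\tilde g_{b_1}\|_4^2\leqslant C\int_0^{b_1}\frac{\|Q_b^1\|_2}{1-b}\,db .
\end{equation}

\step5 By Lemma \ref{kernel}(a,b), $\int_0^1[\E Q_b]\,db\leqslant C\cG$. For $b>b_0$ the same lemma gives
\[
\E Q_b^2\leqslant\int_{A_b}\big(CU_{j-l}+C4^{-l}r^2|y|^2U_j+\tau\big)d\mu .
\]
For fixed $t$, the set $\{q_i\leqslant1\}$ is a centered ball and $q_i\,d\gamma$ is proportional to $e^{-r_i^2|y|^2/128}dy$. Hence $\int_{q_i\leqslant1}r_i^2|y|^2q_i\,d\gamma\leqslant C\int_{q_i\leqslant1}q_i\,d\gamma$. Summing over scales,
\[
\int_{b_0}^1[\E Q_b^2]\,db\leqslant C(4^{-l}+\sqrt\beta)\cG .
\]
When the first bound of \eqref{ito} is integrated in $b_1$, the weight of $\E Q_b^2$ is at most $C\min(1,\beta/(1-b))$. This is at most $C\sqrt\beta$ for $b\leqslant b_0$. With \eqref{first} we obtain
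\[
\int_{1-\beta}^{b_*}\E[(g-\tilde g)^2]\,db_1\leqslant C(4^{-l}+\sqrt\beta)\cG+C\cN(b_*).
\]

\step6 Let $b>b_0$ and $r|y|\leqslant2^l$. Since $a_u\leqslant Cr^{-d}e^{|y|^2/2}$, the integral of $a_u$ over $\{u:\delta_{tu}\leqslant r_{j-l}\}$ is at most $C_l\,q_{j-l}(t)$. Thus $Q_b^1\leqslant C_l\int_{A_b}U_ja_t\,d\mu$. By the Cauchy--Schwarz inequality and Lemma \ref{kernel}(c),
\[
\E(Q_b^1)^2\leqslant C_l\int_{A_b}U_j^2\Big(\int\E a_ta_u\,\mu(du)\Big)\mu(dt)\leqslant C_l\int(\chi(U_j)+\tau)\,d\mu .
\]
Hardy's inequality $\int_0^1\big(\int_0^{b_1}\psi(b)\frac{db}{1-b}\big)^2db_1\leqslant4\int_0^1\psi^2$ and \eqref{ito} now give
\[
\int_{1-\beta}^{b_*}\E[\tilde g^4]\,db_1\leqslant C_l\big(\cN(b_*)+\sqrt\beta\,m\big).
\]
Insert Steps 5 and 6 in \eqref{split}, and choose $l$ large and then $\beta$ small. This proves \eqref{three}. The last assertion of the lemma follows from $\cN\leqslant C\cS$. $\square$

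\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{compare}(d), we have to prove that $\cW_n=\cI_n+\cJ_n+o(\cG)$. We may pass to subsequences.

\step1 We first separate the diagonal. If $d\leqslant2$ and $\eta\leqslant1/2$, then $r_j^2(w_j\wedge1)\geqslant\eta\bar R_\eta^2$ whenever $r_j\geqslant\bar R_\eta$. By \eqref{Rsmall}, the number of such $j$ tends to infinity uniformly in $t$. Hence $\int\bar R_\eta^2d\mu=o(\cG)$, and Lemma \ref{compare}(b) gives $\cN'\leqslant\cN=o(\cG)$. If $d\geqslant3$, the same lemma and (H) give $\cN'=o(\cG)$.

For $b\geqslant3/4$ we have $M'^2\wedge1\leqslant C\chi(U_j')+\tau$. Using Lemma \ref{compare}(c) and letting $\beta\to0$, we get in all cases
\begin{equation}\label{sq}
\langle M'^2\wedge1\rangle=o(\cG).
\end{equation}
For $x\geqslant0$ and $z\geqslant-1$ we have $|(x+z)\wedge1-x\wedge1-z\wedge1|\leqslant2(x\wedge1)(|z|\wedge1)$. Take $x=M^0$ and $z=M'$. By the Cauchy--Schwarz inequality, uniformly in $b_*$,
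\begin{equation}\label{add}
\cE(b_*)=\cE^0(b_*)+\cE'(b_*)+o(\cG).
\end{equation}

\step2 If $d\leqslant2$, apply Lemma \ref{key} to $\rho$ and to the identity matrix. This gives $\cW_n=\cE+o(\cG)$ and $\cI_n=\cE^0+o(\cG)$, and \eqref{add} concludes.

Let $d\geqslant3$ and $\ell=n^{-1/d}$. Then $\cI_n$, $\cE^0$ and $\cN^0$ are $O(\ell^2)$, and $\cN(b_*)\leqslant4\cN^0(b_*)+4\cN'$. If $\cG/\ell^2\to\infty$, Lemma \ref{key} and \eqref{add} conclude again. We assume from now on that $\cG=O(\ell^2)$, so that $\cW_n=O(\ell^2)$.

For $K\in\{2,4,8,\dots\}$ put $b_K=1-K^2\ell^2$. By Lemma \ref{compare} and \eqref{two} for the identity matrix,
\[
\cE^0(b_K)+\cN^0(b_K)\leqslant\frac Cn+C\sum_{r_j\geqslant K\ell}r_j^2\Psi_j^0\leqslant\frac Cn+\frac{C\ell^2}{\sqrt K}.
\]
By \eqref{sq} and the Cauchy--Schwarz inequality, $\cE'(b_K)=\cJ_n+o(\ell^2)$. Lemma \ref{key} and \eqref{add} therefore give
\begin{equation}\label{large}
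\lim_{K\to\infty}\limsup_{n\to\infty}\ell^{-2}|\cW(b_K)-\cJ_n|=0 .
\end{equation}
Along a subsequence, $\mathsf x_K=\lim_n\ell^{-2}(\cW_n-\cW(b_K))$ exists for every $K$. We shall prove that $\mathsf x_K$ tends to a constant that depends on $d$ only.

\step3 Let $y\sim\gamma$ be independent of the sample, and let $\omega_n=\sum_t\delta_{(X_t-y)/\ell}$. We claim that $(y,\omega_n)$ converges in law to $(y,\omega)$, where, given $y$, the process $\omega$ is Poisson with intensity $\phi(y)$. The idea is that large independent displacements produce a Poisson process, as in the theorem of Dobrushin and Stone \cite{Sto}.

Fix $y\ne0$ and $R,\varepsilon>0$, and let $B$ be the ball with center $y$ and radius $R\ell$. Given $X_t\in B$, the probability that $X_u\in B$ is at most $C_{y,R}\,\delta_{tu}^{-d}/n$ for large $n$. The condition $y\ne0$ takes care of $\rho_{tu}$ near $-1$. So the probability that $B$ contains $X_t$ and $X_u$ for some $t\ne u$ with $|\rho_{tu}|>\varepsilon$ is at most
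\[
C_{y,R}\int1\wedge\Big(\sum_jw_j'+\frac{m_2(t)}{\varepsilon^2}\Big)d\mu\leqslant C_{y,R}\Big(\mu\{t:V_t'(L\ell)>0\}+\frac{C\cG}{L^2\ell^2}+\frac{m_2}{\varepsilon^2}\Big)
\]
for any $L\geqslant1$. If $V_t'(L\ell)>0$ and $\eta<L^{-d}$, then $R_\eta(t)\geqslant L\ell$. Thus the first term tends to $0$ by (H). As $L$ is arbitrary, the probability tends to $0$.

Now take $b=b_K$ and an independent copy $\tilde X$ of the sample. The sample has the law of $\sqrt bX+K\ell\tilde X$. Let $g\geqslant0$ be continuous with compact support, and put $z_t=(\sqrt bX_t-y)/\ell$ and $\psi=(1-e^{-g})*k_K$. Then, for fixed $y\ne0$,
\[
\E e^{-\omega_n(g)}=\E\exp\Big(-\sum_tg(z_t+K\tilde X_t)\Big)=\E\prod_t(1-\psi(z_t))+o(1).
\]
Indeed, the $z_t$ have bounded intensity, so those outside a large ball have a uniformly small effect on both sides. The number of those inside is tight, and their mutual correlations tend to $0$ in probability. Given $X$, the corresponding $\tilde X_t$ are therefore asymptotically independent, in total variation.

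The product differs from $\exp(-\sum_t\psi(z_t))$ by at most $\sum_t\psi(z_t)^2$, whose mean is at most $C_gK^{-d}$. Furthermore
\[
\sum_t\psi(z_t)=\int(1-e^{-g(z)})\,(\phi f_b)(y+\ell z)\,dz .
\]
By \eqref{ent}, $(1-b)\E H_b\leqslant\cW_n$, so Pinsker's inequality gives $\E\int|f_b-1|d\gamma=O(1/K)$. Let $n\to\infty$ and then $K\to\infty$. We find that $\E e^{-\omega_n(g)}\to\exp(-\phi(y)\int(1-e^{-g}))$ in $L^1(\gamma)$, which proves the claim.

Put $\bar\omega_n=\omega_n/\phi(y)$ and $\bar\omega=\omega/\phi(y)$. Extending $W_2$ to finite measures of equal mass, define
\[
\mathsf a_K=\E\,W_2^2\big(k_K\bar\omega,\ \bar\omega(k_K)\,k_K\,dz\big).
\]
This number depends only on $d$ and $K$.

\step4 We prove that $\mathsf x_K\leqslant\mathsf a_K+o(1)$ as $K\to\infty$. Condition on the sample and take $b=b_K$. Let $\xi\sim\nu$ and $Y=\sqrt b\,\xi+rZ$. Given $Y$, couple $\xi$ optimally with $\sqrt bY+rZ'$, where $Z'\sim\gamma$ is independent of $Y$. Let $D_1$ be the difference.

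Let $T$ be the optimal map from $\nu_b$ to $\gamma$. Then $\sqrt b\,T(Y)+rZ'$ has law $\gamma$, and it differs from $\xi$ by $D_1+\sqrt b(Y-T(Y))$. The conditional mean of $D_1$ given $Y$ has the law of $(1-b)F_b$. Averaging over the sample as well,
\begin{equation}\label{upper}
\cW_n\leqslant\E|D_1|^2+\cW(b)+2\big(r^4\,\E|F_b|^2\;\cW(b)\big)^{1/2}.
\end{equation}
As $F$ is a martingale and $H_b=\frac12\int_0^b\E_P|F|^2$,
\[
r^4\,\E_P|F_b|^2\leqslant4r^2H_{1-r^2/2}\leqslant16\int_{1-r^2/2}^{1-r^2/4}H_{b'}\,db' .
\]
These intervals are disjoint for different $K$. By \eqref{ent}, along a further subsequence the limits of $\ell^{-2}r^4\E|F_b|^2$ exist and are summable in $K$. They therefore tend to $0$. Also $\cW(b)\leqslant\cW_n=O(\ell^2)$.

After centering at $y$ and rescaling by $\ell$, the conditional law of $\xi$ given $Y=y$, multiplied by $f_b(y)$, becomes $k_{K,n}\bar\omega_n$, where
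\[
k_{K,n}(z)=k_K\big(\sqrt b\,z-(1-\sqrt b)y/\ell\big)\longrightarrow k_K(z).
\]
The law of $\sqrt b\,y+rZ'$ becomes a translate of $k_K\,dz$ by a vector tending to $0$. Since $\E\nu=\gamma$, the mean of $\int(1+|z|^2)k_{K,n}d\bar\omega_n$ tends to that of $\int(1+|z|^2)k_Kd\bar\omega$. Together with Step 3, this gives convergence in law of these finite measures and of their second moments, as well as uniform integrability of the costs. Hence $\ell^{-2}\E|D_1|^2\to\mathsf a_K$, and \eqref{upper} proves the claim.

\step5 For the lower bound, let $\pi$ be the optimal coupling of $\gamma$ and $\nu$. Given the sample, draw $(x,x')\sim\pi$, and put $D=x'-x$ and $Y_\theta=\sqrt b(x+\theta D)+rZ$. The laws of $Y_\theta$, $0\leqslant\theta\leqslant1$, join $\gamma$ to $\nu_b$ with velocity $\sqrt b\,\E(D\mid Y_\theta)$. By the Benamou--Brenier formula,
\begin{equation}\label{condvar}
W_2^2(\nu,\gamma)-W_2^2(\nu_b,\gamma)\geqslant\int_0^1\E\big|D-\E(D\mid Y_\theta)\big|^2d\theta .
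\end{equation}

Let $\Pi_n(dz,dv)$ be the image of $\pi/(\ell^d\phi(y))$ under $z=(x-y)/\ell$, $v=D/\ell$. Its $z$-marginal tends to Lebesgue measure, and its image under $z+v$ is $\bar\omega_n$. The mean of $\int|v|^2d\Pi_n$ over $\{z\in B\}$, or over $\{z+v\in B\}$, equals $|B|\,\cW_n/\ell^2$, which is bounded. So along a subsequence $(y,\omega_n,\Pi_n)$ converges in law to $(y,\omega,\Pi)$, where $\Pi$ couples Lebesgue measure with $\bar\omega$ at finite mean cost per unit volume. The pair $(\omega,\Pi)$ is stationary given $y$, because shifting $y$ by $O(\ell)$ changes its law by $o(1)$ in total variation.

Let $\bar v$ be the conditional mean of $\int_{z\in[0,1]^d}v\,d\Pi$ given the translation-invariant $\sigma$-field, and put
\[
\mathsf v=\E\int_{z\in[0,1]^d}|v-\bar v|^2d\Pi .
\]
After averaging over the sample and dividing by $\ell^2$, the integrand in \eqref{condvar} is $\E\inf_a\int|v-a|^2k_{K,n}(z+\theta v)\,d\Pi_n$. Insert a continuous compactly supported cutoff, let $n\to\infty$, and remove the cutoff. This gives
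\[
\mathsf x_K\geqslant\int_0^1\E\inf_{a\in\R^d}\int|v-a|^2k_K(z+\theta v)\,d\Pi\;d\theta .
\]
By the mean ergodic theorem, the integrals of $1$, $v$ and $|v|^2$ against $k_K(z+\theta v)\Pi$ converge in $L^1$ to their conditional intensities, which do not depend on $\theta$. Fatou's lemma yields $\liminf_K\mathsf x_K\geqslant\mathsf v$.

\step6 We prove that $\limsup_K\mathsf a_K\leqslant\mathsf v$. Replacing $(z,v)$ by $(z+\bar v,v-\bar v)$, we may assume that $\bar v=0$. Write $\Pi=dz\,\Pi_z(dv)$. By stationarity, $\E\Pi_z$ is a fixed law with second moment $\mathsf v$. Let $\epsilon_R$ be the part of this moment that comes from $|v|>R$.

The plan $k_K(z+v)\Pi$ has mean cost $\mathsf v$. It couples $k_K\bar\omega$ with a measure which, after rescaling by $K$, is $\varphi\gamma$, where
\[
\varphi(x)=\int\exp\Big(-\frac{x\cdot v}K-\frac{|v|^2}{2K^2}\Big)\Pi_{Kx}(dv).
\]
Let $s=\bar\omega(k_K)$ be its mass. By the triangle inequality, it remains to prove that $K^2\E W_2^2(\varphi\gamma,s\gamma)\to0$. By \eqref{ent} and homogeneity,
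\[
W_2^2(\varphi\gamma,s\gamma)\leqslant4\int_0^1\!\!\int s\ent(\varphi_b/s)\,d\gamma\,db\leqslant4\int_0^1\!\!\int\ent(\varphi_b)\,d\gamma\,db .
\]
Subtract $1$ from the exponential and split $\varphi-1=\psi+\psi'$ according to whether $|v|\leqslant R$ or $|v|>R$. The translate of $\gamma$ by $v/K$ has entropy $|v|^2/(2K^2)$. Hence Jensen's inequality gives $K^2\E\int\Theta(\psi'_b)d\gamma\leqslant C\epsilon_R$ for every $b$.

Next, $K\psi(x)=-x\cdot v_R(Kx)+o(1)$ in $L^2(\gamma)$, where $v_R(z)=\int_{|v|\leqslant R}v\,\Pi_z(dv)$ is a bounded stationary field. Its invariant conditional mean $\bar v_R$ satisfies $\E|\bar v_R|^2\leqslant\epsilon_R$, because $\bar v=0$. By the ergodic theorem, each Hermite coefficient of $K\psi$ converges in mean square to that of $-x\cdot\bar v_R$. Since $\|K\psi\|_{L^2(\gamma)}$ is bounded, we get $\limsup_KK^2\E\int\psi_b^2\,d\gamma\leqslant\epsilon_R$ for every $b<1$. Integrate in $b$, by bounded convergence, and let $R\to\infty$. The claim follows.

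\step7 Steps 4 to 6 give
\[
\limsup_K\mathsf a_K\leqslant\mathsf v\leqslant\liminf_K\mathsf x_K\leqslant\liminf_K\mathsf a_K .
\]
Thus $\mathsf a_K$ converges and, by Step 4, $\mathsf x_K$ has the same limit $\mathsf a$. This limit depends neither on $\rho$ nor on the subsequence. With \eqref{large} we obtain $\cW_n=\mathsf a\ell^2+\cJ_n+o(\ell^2)$. For the identity matrix this reads $\cI_n=\mathsf a\ell^2+o(\ell^2)$, and the theorem is proved. $\square$

\subsection{Proof of Theorem \ref{explicit}}

\noindent\textbf{Part (i).} There is a fixed $s_0>0$ such that $V_t'(s_0)=0$ for all $t$ and $n$. By \eqref{Rsmall}, $R_\eta\equiv0$ for large $n$, so (H) holds. By \eqref{mehler},
\[
\frac1{n^2}\sum_{t\ne u}\Lambda_d(\rho_{tu})-\cJ_n=\langle(M'-1)_+\rangle .
\]
The range $b<1-\beta$ contributes $o(m)$, by Lemma \ref{compare}(c). On the other range $(M'-1)_+\leqslant CU_j'+\tau$ and $[U_j']\leqslant C_{s_0}m$, so the contribution is $O(\beta m)$. Let $\beta\to0$ and apply Theorem \ref{main}.

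\medskip\noindent\textbf{Part (ii).} We have seen that $\cW_n\sim\cE$. Put $L=\log(1/m_2)$ and $S=\sum_{k\leqslant L}m_k/k$, so that $m\leqslant2S$ for large $n$. The moments $\iint|\rho_{tu}|^kd\mu\,d\mu$ decrease with $k$ and equal $m_k$ for even $k$. Hence, for $k\geqslant2$ and $j\geqslant1$,
\begin{equation}\label{mom}
\iint|\rho_{tu}|^kd\mu\,d\mu\leqslant\frac{CS}{\log(k\wedge L)},\qquad\bar V_j:=\int V_t(r_j)\,d\mu\leqslant\frac{CS}{\log(r_j^{-2}\wedge L)} .
\end{equation}
Take $b_*=e^{-1/L}$. It follows from \eqref{mom} that
\[
\langle M\rangle_{(0,b_*)}=\sum_{k\geqslant1}e^{-k/L}\frac{m_k}k=S+o(S),\qquad\Delta:=\sum_j\min\Big(r_j\sqrt L,\frac1{r_j\sqrt L}\Big)\bar V_j=o(S).
\]
It remains to bound the range $b>b_*$ and the effect of the truncation on $b<b_*$.

Since $\Psi_j\leqslant C\sqrt L\,(w_j+m_2)$, the bound \eqref{two} gives
\[
|\langle M\wedge1\rangle_{(b_*,1)}|\leqslant\frac{Cm}L+C\sum_j\min\Big(r_j^2,\frac1L\Big)\int\Psi_j\,d\mu\leqslant C\Delta+o(m).
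\]
For $1-\beta<b<b_*$ we have $(M-1)_+\leqslant CU_j1_{U_j>c}+\tau$. By \eqref{Rsmall}, $U_j\leqslant C\sqrt{Lm_2}\,e^{y^2/2}$ there, so $U_j>c$ forces $y^2\geqslant L/2$. With Lemma \ref{compare}(c),
\[
\langle(M-1)_+\rangle_{(0,b_*)}\leqslant o(m)+C\beta m+C\!\!\sum_{r_j^2\geqslant1/(2L)}\!\!\bar V_je^{-cr_j^2L}\leqslant o(m)+C\beta m+C\Delta .
\]
Letting $\beta\to0$, we conclude that $\cE\sim S$.

\medskip\noindent\textbf{Part (iii).} The infimum is at most $\cI_n$. Along any sequence of matrices with $\cW_n\leqslant\cI_n$, we have $m_2\to0$ by Remark \ref{nec}. Lemma \ref{compare}(d) gives $\cJ_n\geqslant-C/n$, and $1/n=o(\cI_n)$. Theorem \ref{main} then yields $\liminf\cW_n/\cI_n\geqslant1$. $\square$

\end{document}
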